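\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[scale=0.75]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\sech}{sech}

\title{\bf\Large Sharp conditions for the last-iterate convergence of SGD-type methods with vanishing damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when momentum SGD and Nesterov accelerated SGD, with step sizes $\alpha_k$ and damping $\mu_k\to0$, drive the gradient of a non-convex function to zero. The objective is any coercive, $L$-smooth, tame function, and the noise is only assumed to have a conditional second moment bound. Let the schedules be monotone, with $(\mu_k^{-1}-\mu_{k-1}^{-1})/\alpha_k\to\kappa\ne1$. Convergence in $L^2$ holds for all such problems if and only if $\kappa<1$, $\sum\alpha_k^2<\infty$ and $\alpha_k/\mu_k^2\to0$. Almost sure convergence holds for all of them if and only if $\kappa<1$ and $\sum\alpha_k^2/\mu_k<\infty$. In particular, the Robbins--Monro conditions are not sufficient, even for bounded noise. All the counterexamples take place on one quartic polynomial with three non-degenerate critical points.
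\end{abstract}

\section{Introduction}

We consider the optimization problem
\[
\min_{x\in\R^d}f(x),
\]
where $f$ is smooth and non-convex and only noisy gradients are available. The usual example is an average of many losses, one of which is sampled at each step. In the scaling of Xiao and Yang \cite{XY}, the two standard momentum methods share the form
\begin{equation}\label{eq:alg}
\begin{split}
u_k&=(1-\alpha_k\mu_k)v_{k-1},\qquad g_k=\nabla f(x_{k-1}+\nu\alpha_ku_k),\\
v_k&=u_k-\alpha_kg_k+\alpha_k\xi_k,\qquad x_k=x_{k-1}+\alpha_kv_k,
\end{split}
\end{equation}
with given $x_0,v_0\in\R^d$. This is

$~~~~\bullet$ momentum SGD (mSGD) for $\nu=0$,

$~~~~\bullet$ Nesterov accelerated SGD (NaSGD) for $\nu=1$.

\noindent The noise is adapted to a filtration $(\F_k)$ and satisfies, for some constants $M,V$,
\begin{equation}\label{eq:noise}
\EX[\xi_k|\F_{k-1}]=0,\qquad \EX[\|\xi_k\|^2|\F_{k-1}]\le M+V\|\nabla f(x_{k-1})\|^2.
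\end{equation}
Our subject is the regime of vanishing damping,
\begin{equation}\label{eq:van}
\mu_k\to0,\qquad \alpha_k/\mu_k\to0,\qquad \sum_k\alpha_k\mu_k=\infty.
\end{equation}
Throughout, we assume \eqref{eq:van} and the regularity condition
\begin{equation}\label{eq:reg}
\alpha_k,\mu_k\text{ are positive and nonincreasing},\qquad
\frac{\mu_k^{-1}-\mu_{k-1}^{-1}}{\alpha_k}\to\kappa\in[0,\infty).
\end{equation}
Every pair of power laws satisfying \eqref{eq:van} also satisfies \eqref{eq:reg}. In the time $t_k=\alpha_1+\dots+\alpha_k$, the iteration discretizes $\ddot x+\mu(t)\dot x+\nabla f(x)=0$. A positive $\kappa$ means $\mu(t)\sim1/(\kappa t)$, and Nesterov's equation \cite{SBC} has $\kappa=1/3$.

For vanilla SGD, the Robbins--Monro conditions $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$ give $\nabla f(x_n)\to0$ almost surely when $f$ is $L$-smooth and bounded below \cite{BT}. Jin et al.\ \cite{Jin} give sharp step size conditions for fixed momentum. Xiao and Yang \cite{XY} show that the Robbins--Monro conditions give $\EX\|\nabla f(x_n)\|^2\to0$ for mSGD with damping bounded away from zero. For vanishing damping and non-convex $f$, they obtain only
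\[
\liminf_{n\to\infty}\EX\|\nabla f(x_n)\|^2=0.
\]
The central limit theorem of \cite{LXY} for this regime assumes strong convexity.

The difficulty is already present without noise. The limiting equation $\ddot x=-\nabla f(x)$ is conservative, and a trajectory with convergent energy may keep leaving a saddle and returning to it. For the differential equation with finitely many critical points, Cabot, Engler and Gadat \cite{CEG} prove convergence in a Ces\`aro sense, and convergence of trajectories in dimension one. Haraux and Jendoubi \cite{HJ} treat potentials whose critical points are all global minimizers. Gadat, Panloup and Saadane \cite{GPS} study the almost sure behavior of a differently discretized stochastic heavy ball, whose polynomial memory version has vanishing damping, under conditions of Robbins--Monro type. We show that for \eqref{eq:alg} such conditions do not suffice, and we find the ones that do.

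Call $f$ \emph{tame} if its restriction to each closed ball is definable in an o-minimal expansion of the real field \cite{DM}. This includes semialgebraic functions, real analytic functions, and the losses of neural networks with the usual smooth activations. Our assumption on the objective is
\begin{equation}\label{eq:f}
f\text{ is tame and coercive, and }\nabla f\text{ is }L\text{-Lipschitz}.
\end{equation}
Critical points may be degenerate and need not be isolated. The results, valid for both mSGD and NaSGD when $\kappa\neq1$, are the following.

$~~~~\bullet$ \textit{Convergence in $L^2$.} We have $\EX\|\nabla f(x_n)\|^2\to0$ for all problems satisfying \eqref{eq:noise} and \eqref{eq:f} if and only if
\begin{equation}\label{eq:L2}
\kappa<1,\qquad \sum_k\alpha_k^2<\infty,\qquad \alpha_k/\mu_k^2\to0.
\end{equation}

$~~~~\bullet$ \textit{Almost sure convergence.} We have $\nabla f(x_n)\to0$ almost surely for all these problems if and only if
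\begin{equation}\label{eq:as}
\kappa<1,\qquad \sum_k\alpha_k^2/\mu_k<\infty.
\end{equation}
This is strictly stronger than \eqref{eq:L2}.

$~~~~\bullet$ \textit{Convergence without square summability.} For locally bounded noise, which includes sampling from a finite sum, $\kappa<1$ and $\alpha_k\log k/\mu_k^2\to0$ suffice on bounded trajectories. Convergence can fail with bounded noise whenever $\alpha_k/\mu_k^2\not\to0$.

The thresholds come from an energy balance. A trip away from a saddle and back costs energy of order $\mu_k$. The noise can store energy of order $\alpha_k/\mu_k$ in the stable directions of the saddle, and energy stored there initially decays roughly like $\mu_k^{1/\kappa}$. Convergence requires that neither source can pay for the trip.

Section \ref{sec:vir} proves the geometric inequality used to bound the stored energy. Section \ref{sec:conv} proves sufficiency, Section \ref{sec:div} proves necessity, and Section \ref{sec:end} concludes. The letter $C$ denotes a positive constant that may change from line to line.

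\section{A virial inequality for tame functions}\label{sec:vir}

Energy decay is usually derived from a hypothesis comparing $(x-x^*)^T\nabla f(x)$ with $f(x)-f(x^*)$ \cite{CEG,ADR}. In this section we construct a substitute for the field $x-x^*$ for any $f$ satisfying \eqref{eq:f}.

We use standard facts about definable sets \cite{DM}: the monotonicity theorem, definable choice, $C^2$ cell decomposition with parameters, and $\dim(\overline G\setminus G)<\dim G$. The sets in Lemma \ref{lm:sheets} are modeled on Lipschitz stratifications \cite{Mos}. We also need the following theorem.

\begin{lemma}[Fefferman and Shvartsman {\cite[Theorem 1.1]{FS}}]\label{lm:FS}
Assign a nonempty compact convex set $F(x)\subset\R^d$ to each point $x$ of a metric space. If $F$ has an $A$-Lipschitz selection on every subset with at most $2^d$ points, then it has a $C(d)A$-Lipschitz selection on the whole space.
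\end{lemma}

Fix a closed ball $K$. For small $r>0$, put
\[
N=2^d,\qquad \Lambda=\log(1/r),\qquad \theta_j(a)=\frac{\log(\|a\|+r^j)}{\log r}\quad(j=1,2),
\]
and write $y_{ij}=y_i-y_j$. Constants in this section do not depend on $r$.

\begin{lemma}\label{lm:finite}
Let $\eps>0$. For all small $r$ and all $y_1,\dots,y_N\in K$, there are vectors $X_i$ with $\|X_i\|\le\eps$ and
\begin{gather*}
\|X_i-X_j-\theta_1(y_{ij})y_{ij}\|\le\eps(\|y_{ij}\|+r),\\
|X_i^T\nabla f(y_i)-\theta_2(f(y_i))f(y_i)|\le\eps(|f(y_i)|+r^2).
\end{gather*}
\end{lemma}

\begin{proof}
Let $a(r)$ be a bounded definable curve. Each coordinate of $ra'(r)$ has a limit in $[-\infty,\infty]$ as $r\to0$, and boundedness forces $ra'\to0$. Write $(a,r^j)=Re$ with $R>0$ and $\|e\|=1$. Then $re'\to0$. Also $rR'/R$ has a limit, which by l'H\^opital's rule equals $\lim\log R/\log r=\lim\theta_j(a)\in[0,j]$. Hence
\begin{equation}\label{eq:hardy}
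ra'-\theta_j(a)a=o(\|a\|+r^j).
\end{equation}

Suppose the lemma fails for arbitrarily small $r$. Round $\theta_1,\theta_2$ to a rational grid of mesh at most $\eps/3$. The rounded functions are definable, since they involve finitely many comparisons with rational powers of $r$. The rounded statement with tolerance $2\eps/3$ fails on a definable set of $r$ accumulating at $0$, hence for all small $r$. Choose counterexamples $y_i(r)$ definably and set $X_i=ry_i'(r)$. Applying \eqref{eq:hardy} to $y_{ij}(r)$ and $f(y_i(r))$ gives a contradiction.
\end{proof}

We next measure how freely a given direction can be extended without changing $f$. For $a,x\in\R^d$ and $\rho\ge r$, let $[a]_{x,\rho}$ be the least $A$ such that, for all $y_1,\dots,y_N\in K$, there are vectors $W_i$ with
\begin{equation}\label{eq:semi}
\begin{aligned}
\|W_i\|&\le A,& |W_i^T\nabla f(y_i)|&\le A(|f(y_i)|+r^2),\\
\|W_i-W_j\|&\le A(\|y_{ij}\|+r),\qquad& \|W_i-a\|&\le A(\|y_i-x\|+\rho).
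\end{aligned}
\end{equation}
This is a seminorm in $a$, and it is definable in all variables. Taking $W_i=0$, and using the triangle inequality, we get respectively
\begin{equation}\label{eq:move}
[a]_{x,\rho}\le\frac{\|a\|}{\rho},\qquad
[a]_{x',\rho'}\le\max\Big\{1,\frac{\rho+\|x-x'\|}{\rho'}\Big\}[a]_{x,\rho}.
\end{equation}

\begin{lemma}\label{lm:sheets}
For each small $r$ there are closed definable sets $\emptyset=S_{-1}\subset S_0\subset\dots\subset S_d=\R^d$ such that $S_k$ is the union of $S_{k-1}$ and at most $C$ sets, called $k$-sheets, with the following property. Let $y,y'$ lie on one $k$-sheet, and put $D=\min\{1,\dist(y,S_{k-1})\}$. If $\max\{r,\|y-y'\|\}\le\rho\le D/C$, then
\[
[y'-y]_{y,\rho}\le C\Lambda\rho/D.
\]
\end{lemma}

\begin{proof}
We use descending induction, with $\dim S_k\le k$. All choices are definable with $r$ as a parameter, which bounds the number of pieces. The $0$-sheets are the points of $S_0$.

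For $k\ge1$, split the smooth $k$-dimensional part of $S_k$ according to a largest Pl\"ucker coordinate of its tangent space. Decompose each part into cells, with the corresponding $k$ variables first. Up to a set of smaller dimension, $S_k$ is then a union of $C^1$ graphs $\phi(\Omega)$, where $\Omega$ is open in a coordinate $k$-plane and the derivative of $\phi$ is bounded by $C$.

For $l\le k$ and $u\in\Omega$, choose definably a tuple $y_1(u),\dots,y_N(u)$ that realizes at least half of $[\partial_l\phi(u)]_{\phi(u),r}$ in \eqref{eq:semi}. Let $g$ range over the functions $f(y_i)$ and the coordinates of $y_i$, $y_{ij}$ and $y_i-\phi$. Remove a closed set of smaller dimension from $\Omega$ so that, for every $l$, each $g$ is $C^2$, and both the definable function
\[
\partial_l\arsinh(g/r^2)=\partial_lg/\sqrt{g^2+r^4}
\]
and its $l$-th partial derivative have locally constant sign.

Put $D(u)=\min\{1,\dist(u,\partial\Omega)\}$, and consider the segment $u+se_l$, $|s|<D(u)$. On it, the displayed function has constant sign and monotone absolute value. The oscillation of $g$ is at most $C$, so that of $\arsinh(g/r^2)$ is at most $C\Lambda$. Therefore
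\[
|\partial_lg(u)|\le C\Lambda(|g(u)|+r^2)/D(u).
\]
Using $W_i=\partial_ly_i(u)$ in \eqref{eq:semi}, we obtain
\begin{equation}\label{eq:tang}
[\partial_l\phi(u)]_{\phi(u),r}\le C\Lambda/D(u).
\end{equation}

The remaining graphs are the $k$-sheets. Let $S_{k-1}$ be the closure of the union of their frontiers and the discarded parts of $S_k$. Lifting a shortest segment from $u$ to $\partial\Omega$ gives $\dist(\phi(u),S_{k-1})\le C\dist(u,\partial\Omega)$. So, for $y,y'$ as in the statement, the segment between their projections lies in $\Omega$, and $D(u)\ge D/C$ along it. Integrate \eqref{eq:tang} along this segment and use \eqref{eq:move}.
\end{proof}

\begin{lemma}\label{lm:U}
For small $r$ there is a $C(d)$-Lipschitz field $U$ with $\|U\|\le C/\Lambda$ and $(U(x)-U(y))^T(x-y)\le\|x-y\|^2$, such that for $x,y\in K$ and $\ell=\|x-y\|+r$,
\begin{equation}\label{eq:U}
\big[U(x)-U(y)-\theta_1(x-y)(x-y)\big]_{x,\ell}\le C\Lambda^{-1}\log\Lambda.
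\end{equation}
\end{lemma}

\begin{proof}
Choose definably a minimizer $\pi_\rho(z)$ of
\[
y\mapsto\tfrac12\|z-y\|^2+5\rho^2\min\{k:y\in S_k\}.
\]
Like every proximal map, $\pi_\rho$ is monotone, and $\|\pi_\rho(z)-z\|\le\sqrt{10d}\,\rho$. Let $P_\rho=\pi_\rho*\chi_\rho$, where $\chi_\rho$ is a standard even mollifier supported in the ball of radius $\rho$. Define
\[
U(x)=\frac1\Lambda\int_r^1\big(x-P_\rho(x)\big)\frac{d\rho}\rho.
\]
The map $P_\rho$ is monotone, and $x-P_\rho(x)$ is $C(d)$-Lipschitz and bounded by $C\rho$. This gives every claim except \eqref{eq:U}.

If $\ell\ge1$, then \eqref{eq:U} follows from \eqref{eq:move}. If $\ell<1$, then $\Lambda$ times the vector in \eqref{eq:U} equals
\[
O(\ell)-\int_\ell^1\big(P_\rho(x)-P_\rho(y)\big)\frac{d\rho}\rho.
\]
For $\rho\ge\ell$, the kernel $\chi_\rho(x-\cdot)-\chi_\rho(y-\cdot)$ has mean zero and $L^1$ norm at most $C\ell/\rho$. By \eqref{eq:move},
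\[
[P_\rho(x)-P_\rho(y)]_{x,\ell}\le CB(\rho),\qquad
B(\rho):=\sup_{\|z-x\|\le2\rho}[\pi_\rho(z)-x]_{x,\rho}\le C.
\]

Call $\rho\in[r,1]$ good if $[\rho/\Lambda,\rho\Lambda^2]$ contains neither $1$ nor the distance from $x$ to any sheet. The other scales have $d\rho/\rho$ measure at most $C\log\Lambda$. For good $\rho$, let $k$ be least with $\dist(x,S_k)<\rho/\Lambda$. Then $\dist(x,S_{k-1})>\rho\Lambda^2$.

If $\|z-x\|\le2\rho$, some point of $S_k$ has cost at most $(9/2+5k)\rho^2$, so $\pi_\rho(z)\in S_k$. This point is within $C\rho$ of $x$, so it lies on a $k$-sheet. Since $\rho$ is good, that sheet contains a point $y_0$ with $\|y_0-x\|<\rho/\Lambda$. Apply Lemma \ref{lm:sheets} at scale $C\rho$ to $y_0$ and $\pi_\rho(z)$, and use \eqref{eq:move}. This gives $B(\rho)\le C/\Lambda$. Thus $\int_r^1B(\rho)\,d\rho/\rho\le C\log\Lambda$.
\end{proof}

\begin{theorem}\label{th:vir}
There are a constant $C_0=C_0(d)$ and a function $\eps(r)\to0$ as $r\to0$ with the following property. For small $r$ there are $C_0$-Lipschitz fields $w^\pm:K\to\R^d$ such that $\|w^\pm\|\le\eps(r)$ and
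\begin{gather*}
(w^+(x)-w^+(y))^T(x-y)\le(1+\eps(r))\|x-y\|^2,\\
(w^\pm)^T\nabla f\ge\pm\theta_2(f)f-\eps(r)(|f|+r^2).
\end{gather*}
\end{theorem}

\begin{proof}
Fix $\eps>0$ and let $r$ be small. Given $y_1,\dots,y_N\in K$, put $Z_i=X_i-U(y_i)$ and $\ell_{ij}=\|y_{ij}\|+r$. Lemmas \ref{lm:finite} and \ref{lm:U} give $\|Z_i\|\le2\eps$ and $[Z_j-Z_i]_{y_i,\ell_{ij}}\le2\eps$.

Take a rooted minimum spanning tree of the points. For an edge $e$ from a parent $a$ to a child $b$, let $(W_i^e)$ satisfy \eqref{eq:semi} for the vector $Z_b-Z_a$ at $(y_a,\ell_{ab})$, with $A=2\eps$. Set
\[
c_i=Z_i-\sum_{e\text{ between the root and }i}W_i^e.
\]
Let $o$ be the last common ancestor of $i$ and $j$. Edges above $o$ contribute $O(\eps\ell_{ij})$ to $c_i-c_j$. By minimality of the tree, every edge on the path from $i$ to $j$ has length at most $\|y_{ij}\|$. Hence the sum of $W_i^e$ over the edges from $o$ to $i$ is $Z_i-Z_o+O(\eps\ell_{ij})$, and likewise for $j$. It follows that $\|c_i-c_j\|\le C\eps\ell_{ij}$. Moreover $c_i\in F(y_i)$, where
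\[
F(x)=\big\{c:\ \|c\|\le C\eps,\ \ |(U(x)+c)^T\nabla f(x)-\theta_2(f(x))f(x)|\le C\eps(|f(x)|+r^2)\big\}.
\]

Apply Lemma \ref{lm:FS} on $K$, with distance $\|x-y\|+r$ between distinct points. We get a selection $c$ with Lipschitz constant $A\le C\eps$ for this distance. Define coordinatewise
\[
\tilde c(x)=\inf_{y\in K}\{c(y)+A\|x-y\|\}.
\]
Then $\tilde c$ is $C\eps$-Lipschitz for the Euclidean distance, and $\|\tilde c-c\|\le C\eps r$. So $w=U+\tilde c$ satisfies
\[
|w^T\nabla f-\theta_2(f)f|\le C_1\eps(|f|+r^2+r\|\nabla f\|).
\]
Let $\Pi$ be the projection onto the ball of radius $r$ about $0$, so that $\Pi(a)^Ta\ge r\|a\|-r^2$. The fields $w^\pm=\pm w+C_1\eps\,\Pi(\nabla f)$ satisfy the claims with $C\eps$ in place of $\eps(r)$. Since $\eps$ was arbitrary, the theorem follows.
\end{proof}

\section{Convergence of mSGD and NaSGD}\label{sec:conv}

Define the Hamiltonian $H_k=f(x_k)+\|v_k\|^2/2$. By $L$-smoothness and \eqref{eq:alg},
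\begin{gather*}
f(x_k)\le f(x_{k-1})+\alpha_kg_k^Tv_k+L\alpha_k^2(\|u_k\|^2+\|v_k\|^2),\\
\tfrac12\|v_k\|^2+\alpha_kg_k^Tv_k=\tfrac12\|u_k+\alpha_k\xi_k\|^2-\tfrac12\alpha_k^2\|g_k\|^2.
\end{gather*}
Since $\|v_k\|^2\le3(\|u_k\|^2+\alpha_k^2\|g_k\|^2+\alpha_k^2\|\xi_k\|^2)$ and $\alpha_k=o(\mu_k)$, we get for large $k$
\begin{equation}\label{eq:energy}
H_k\le H_{k-1}-(1-o(1))\alpha_k\mu_k\|v_{k-1}\|^2+\alpha_ku_k^T\xi_k+\alpha_k^2\|\xi_k\|^2,
\end{equation}
with a deterministic $o(1)$.

\subsection{Energy estimates}

Assume \eqref{eq:f} and $\kappa<1$. Fix $h>0$ with $1-8h>\kappa$ and $h\le1/(50C_0+50)$. Let $m^+$ be the first index with $t_{m^+}-t_m\ge h/\mu_m$, and call $[m,m^+]$ a window. Put $T_m=\alpha_m/\mu_m$. By \eqref{eq:reg},
\begin{equation}\label{eq:window}
\frac{\mu_m}{\mu_{m^+}}\to1+\kappa h,\qquad
\max_{m\le k\le m^+}T_k\le CT_m,\qquad
\frac{T_{m^+}}C\le\sum_{m<k\le m^+}\alpha_k^2\le CT_m.
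\end{equation}
In this subsection the noise is conditionally centered and obeys one of two uniform bounds, each with its own tail function:
\begin{equation}\label{eq:Psi}
\begin{aligned}
\EX[\|\xi_k\|^2|\F_{k-1}]&\le\sigma^2,&\Psi(s)&=C/s;\\
\|\xi_k\|&\le\sigma,\qquad&\Psi(s)&=Ce^{-s/C}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lm:noise}
Let $m$ be large, let $\lambda>0$, and let $i\in[m,m^+]$ be a stopping time. Outside an event of $\F_m$-conditional probability at most $\Psi(\lambda/T_m)$, we have $\sum_{m<k\le m^+}\alpha_k^2\|\xi_k\|^2\le\lambda/2$ and
\[
H_j+(1-h)\sum_{i<k\le j}\alpha_k\mu_k\|v_{k-1}\|^2\le H_i+\lambda\qquad(i\le j\le m^+).
\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:window} and Markov's inequality. For bounded noise it holds surely once $\lambda\ge CT_m$.

Let $M_j=\sum_{i<k\le j}\alpha_ku_k^T\xi_k$ and $Q_j=\sigma^2\sum_{i<k\le j}\alpha_k^2\|v_{k-1}\|^2$. Then $Q_j$ dominates the sum of the conditional variances. By the Dubins--Savage inequality \cite{DS}, the probability that $M_j\ge aQ_j+\lambda/2$ for some $j$ is at most $(1+a\lambda/2)^{-1}$. For bounded noise it is at most $e^{-a\lambda}$, since $\exp(2aM_j-2a^2Q_j)$ is a supermartingale. Take $a=1/(CT_m)$, so that $aQ_j\le\frac h2\sum_{i<k\le j}\alpha_k\mu_k\|v_{k-1}\|^2$, and sum \eqref{eq:energy}.
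\end{proof}

The next lemma shows that the energy decreases geometrically toward any level from above, and geometrically away from it from below.

\begin{lemma}\label{lm:decay}
Put $\vartheta=1-h+8h^2$. Set $\ell'=\vartheta\ell$ for $\ell>0$, and $\ell'=(1+h^2)\ell$ for $\ell<0$. For each $c\in\R$ there is $E_0>0$ such that, for every $\eta>0$, all large $m$, and all $\ell$ with $\eta\mu_m\le|\ell|\le E_0$,
\[
\PR(H_{m^+}>c+\ell'\,|\,\F_m)\le\Psi(|\ell|/T_m)\qquad\text{on }\{H_m\le c+\ell\}.
\]
\end{lemma}

\begin{proof}
Subtract $c$ from $f$, and let $K$ contain $\{f\le1\}$. Apply Theorem \ref{th:vir} with $r^2=|\ell|$. Let $w=w^\pm$ according to the sign of $\ell$, extended by zero outside $K$.

Set $\lambda=h^2|\ell|$. Let $i$ be the first index in the window with $H_i\le\ell'-\lambda$, or $m^+$ if there is none. We exclude the exceptional events of Lemma \ref{lm:noise} for the stopping times $m$ and $i$. We also exclude the event
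\[
\Big|\sum_{m<k\le m^+}\alpha_kw(x_{k-1})^T\xi_k\Big|>\sqrt{|\ell|},
\]
using Chebyshev's or Azuma's inequality. The total excluded probability is at most $\Psi(|\ell|/T_m)$.

Suppose that still $H_{m^+}>\ell'$. Then $H$ never reached $\ell'-\lambda$. Hence $|H_k-\ell|\le2h|\ell|$ throughout the window, so $x_k\in K$ and $v_k,g_k$ are bounded there. With $Q=\sum_{m<k\le m^+}\alpha_k\|v_{k-1}\|^2$, we also have
\begin{equation}\label{eq:upper}
(1-h)\mu_{m^+}Q\le\ell-\ell'+2\lambda=
\begin{cases}(1-6h)h\ell,&\ell>0,\\ 3h^2|\ell|,&\ell<0.\end{cases}
\end{equation}

We now bound $Q$ from below. Here $o(1)$ denotes a term that tends to zero with $E_0$, plus a term that tends to zero as $m\to\infty$ for fixed $\eta$. On $K$ we have $-o(1)\le\theta_2(f)\le2$, and $\theta_2(f)=2-o(1)$ where $|f|\le3|\ell|$. Since $f=H-\|v\|^2/2$, Theorem \ref{th:vir} gives along the window
\begin{equation}\label{eq:shell}
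w^T\nabla f\ge
\begin{cases}(2-4h-o(1))\ell-(1+o(1))\|v\|^2,&\ell>0,\\ |\ell|-\|v\|^2,&\ell<0.\end{cases}
\end{equation}
For the second line, treat $\|v\|^2\le2|\ell|$ and $\|v\|^2>2|\ell|$ separately.

Let $A=1+\eps(r)$ if $\ell>0$, and $A=C_0$ if $\ell<0$. By \eqref{eq:alg} and $L\alpha_k\le\mu_k$,
\begin{equation}\label{eq:virial}
\begin{split}
w(x_k)^Tv_k-w(x_{k-1})^Tv_{k-1}\le{}&A\alpha_k\|v_k\|^2-\alpha_kw(x_{k-1})^T\nabla f(x_{k-1})\\
&+2\eps(r)\alpha_k\mu_k\|v_{k-1}\|+\alpha_kw(x_{k-1})^T\xi_k.
\end{split}
\end{equation}
Sum this over the window, using
\[
\|v_k\|^2\le(1+\alpha_k)\|v_{k-1}\|^2+4\alpha_k(\|g_k\|^2+\|\xi_k\|^2),\qquad
2\mu_k\|v_{k-1}\|\le\mu_k^2+\|v_{k-1}\|^2.
\]
With $t=t_{m^+}-t_m\ge h/\mu_m$, the boundary and remainder terms are at most
\[
o(1)Q+C\big(\eps(r)+\alpha_mt+\mu_m^2t+\lambda+\sqrt{|\ell|}\big)=o(1)(Q+|\ell|t).
\]
Here we used $|\ell|\ge\eta\mu_m$. In particular $\eps(r)\mu_m/|\ell|\to0$ uniformly, as one sees by separating $|\ell|\le\sqrt{\mu_m}$ from $|\ell|>\sqrt{\mu_m}$.

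By \eqref{eq:shell}, we obtain $Q\ge(1-3h)\ell t$ if $\ell>0$, and $Q\ge|\ell|t/(2C_0+2)$ if $\ell<0$. Since $\mu_{m^+}t\ge h/(1+h)$, the left side of \eqref{eq:upper} is at least $(1-5h)h\ell$ or $h|\ell|/(4C_0+4)$, respectively. Both bounds contradict \eqref{eq:upper}.
\end{proof}

\subsection{Convergence of the last iterate}

\begin{theorem}\label{th:conv}
Let $f$ satisfy \eqref{eq:f}, and put $G_n=\|\nabla f(x_n)\|^2+\|v_n\|^2$.
\begin{itemize}
\item[(a)] Under \eqref{eq:noise} and \eqref{eq:L2}, $\EX G_n\to0$.
\item[(b)] Under \eqref{eq:noise} and \eqref{eq:as}, $G_n\to0$ almost surely.
\item[(c)] Suppose that $\EX[\xi_k|\F_{k-1}]=0$ and that $\|\xi_k\|$ is bounded by a locally bounded function of $(x_{k-1},v_{k-1})$. If $\kappa<1$ and $\alpha_k\log k/\mu_k^2\to0$, then $G_n\to0$ almost surely on the event that $(x_k,v_k)$ is bounded.
\end{itemize}
\end{theorem}

\begin{proof}
\textit{Step 1: localization.} In (a) and (b), $\sum\alpha_k^2<\infty$. Put $X_k=1+H_k-\min f$ and $X^*=\max_{m\le k\le n}X_k$, which is integrable. Smoothness gives $G_k\le CX_k$. Apply \eqref{eq:energy} and the martingale inequality $\EX\max_j|M_j|\le C\,\EX\langle M\rangle^{1/2}$ to get
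\[
\EX X^*\le\EX X_m+C(s^{1/2}+s)\EX X^*,\qquad s=\sum_{k>m}\alpha_k^2.
\]
Taking $m$ large and $n\to\infty$ gives $\EX\sup_kX_k<\infty$. So for (a) it suffices to prove convergence in probability.

In all three cases, switch off the noise after $H$ first exceeds $R$. This does not change the process on $\{\sup H_k\le R\}$, and $R$ is arbitrary. We may therefore assume the first bound in \eqref{eq:Psi} in (a) and (b), and the second in (c). It remains to prove convergence on $\{\sup H_k<\infty\}$.

For consecutive windows $m_{j+1}=m_j^+$ and fixed $\lambda,\eta>0$, \eqref{eq:window} gives
\begin{align}
\sum_j\Psi(\lambda/T_{m_j})&\to0\quad\text{as }m_0\to\infty,&&\text{in all three cases},\label{eq:sum1}\\
\sum_j\Psi(\eta\mu_{m_j}/T_{m_j})&<\infty,&&\text{in (b) and (c)}.\label{eq:sum2}
\end{align}
In (c) the terms are eventually at most $m_j^{-2}$. In (b), \eqref{eq:sum2} and \eqref{eq:window} imply $T_m/\mu_m\to0$, so this limit holds in every case.

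\textit{Step 2: the energy converges, and its limit has countably many values.} Fix $c$, $0<|\ell|\le E_0(c)$ and $\lambda>0$. Apply Lemmas \ref{lm:noise} and \ref{lm:decay} on consecutive windows. By \eqref{eq:sum1},
\begin{equation}\label{eq:stay}
\PR\Big(\sup_{k\ge m}H_k>c+\ell+\lambda\,\Big|\,\F_m\Big)\le o(1)\qquad\text{on }\{H_m\le c+\ell\},
\end{equation}
with a deterministic $o(1)$. By L\'evy's zero--one law, the event that $\liminf H_k<c+\ell$ and $\limsup H_k>c+\ell+\lambda$ is null. The levels $c+\ell$ are dense, so $H_k$ converges almost surely to some $H_\infty\le\infty$.

Lemma \ref{lm:decay} also shows that $\PR(c+\ell'<H_\infty<c+\ell)=0$. Thus every $c$ has a punctured neighborhood that carries no mass. It is now enough to work on one event $\mathcal A=\{H_\infty=c\}$, and we take $c=0$.

\textit{Step 3: an excursion needs excess energy of order $\mu_n$.} First suppose $H_m\le-\eta\mu_m$. Apply Lemma \ref{lm:decay} on consecutive windows with $\ell_j=-(1+h^2)^j\eta\mu_m$, until $\ell_j<-E_0$. The failure probabilities sum to at most $C\eta^{-1}\sup_{k\ge m}T_k/\mu_k$. Then apply \eqref{eq:stay} with $\ell=-E_0$ and $\lambda=E_0/2$. We obtain
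\begin{equation}\label{eq:noreturn}
\PR(\mathcal A|\F_m)\le o(1)\qquad\text{on }\{H_m\le-\eta\mu_m\}.
\end{equation}

Fix $\delta>0$. By compactness there is $b>0$ such that every solution of $\ddot x=-\nabla f(x)$ starting in $\{H\le1,\ G\ge\delta\}$ has $\int_0^1\|\dot x\|^2dt\ge b$. Put $\eta_0=b/6$, and suppose $H_n\le\eta_0\mu_n$ and $G_n\ge\delta$. Let $m$ be the first index with $t_m-t_n\ge1$.

By Doob's inequality, the partial sums of $\alpha_k\xi_k$ on $(n,m]$ are at most $\alpha_n^{1/4}$ in norm with conditional probability $1-o(1)$. On that event, Gronwall's inequality shows that the iterates follow the conservative equation up to $o(1)$. Lemma \ref{lm:noise} with $\lambda=\eta_0\mu_n$ then gives, with conditional probability $1-o(1)$,
\[
H_m\le2\eta_0\mu_n-b\mu_n/2\le-\eta_0\mu_m.
\]
By \eqref{eq:noreturn}, $\PR(\mathcal A|\F_n)\le o(1)$. But $\PR(\mathcal A|\F_n)\to1$ on $\mathcal A$. Hence, almost surely on $\mathcal A$, for all large $n$,
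\begin{equation}\label{eq:impl}
H_n\le\eta_0\mu_n\quad\Longrightarrow\quad G_n<\delta.
\end{equation}

\textit{Step 4: the excess energy is $o(\mu_n)$.} Put $\eta=\eta_0/3$ and fix consecutive windows with $m_0$ large. Since $1-8h>\kappa$, there is $\varrho<1$ with $\vartheta\mu_{m_j}\le\varrho\mu_{m_{j+1}}$. For large $J$ and $j\le J$, set
\[
\ell_j=\vartheta^{j-J}\eta\mu_{m_J}\ge\varrho^{j-J}\eta\mu_{m_j}.
\]
Let $j_0$ be least with $\ell_{j_0}\le E_0$. As $J\to\infty$ we have $j_0\to\infty$, and $\ell_{j_0}\ge E_0/2$. So on $\mathcal A$ we have $H_{m_{j_0}}\le\ell_{j_0}$ for all large $J$.

Let $B_J$ be the event that $H_{m_{j_0}}\le\ell_{j_0}$ but $H_n>2\ell_J$ for some $n\in[m_J,m_{J+1}]$. Both tail functions satisfy $\Psi(\varrho^{-i}s)\le C\varrho^i\Psi(s)$ for $s\ge1$. Lemmas \ref{lm:noise} and \ref{lm:decay} therefore give
\[
\PR(B_J)\le C\sum_{j=j_0}^J\varrho^{J-j}\,\Psi(\eta\mu_{m_j}/T_{m_j}).
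\]
This tends to zero in (a). It is summable in $J$ in (b) and (c), by \eqref{eq:sum2}. Since $2\ell_J\le\eta_0\mu_n$ on the last window, \eqref{eq:impl} gives convergence in probability in (a). With the Borel--Cantelli lemma, it gives almost sure convergence in (b) and (c).
\end{proof}

\section{Divergence of mSGD and NaSGD}\label{sec:div}

Write $x=(z,y)$ and $v=(p,q)$ in $\R\times\R^3$. We use the polynomial
\begin{equation}\label{eq:ex}
f(z,y)=\frac{z^4}4-\frac{z^2}2+\frac12(1+\gamma z^2)\|y\|^2,
\end{equation}
which has a saddle at the origin and minima at $(\pm1,0)$. Outside a large ball we join it to $\|x\|^2$ by a piecewise polynomial $C^2$ cutoff. Then \eqref{eq:f} holds, and nothing changes near $\{f\le1\}$.

The undamped equation has the homoclinic loop $z=Z(t):=\sqrt2\sech t$, $y=0$. We store energy in $y$ and transfer it to $z$ along this loop. Such transfer is classical for Hamiltonian saddle-centers \cite{MHO}. Let $\psi_\phi$ solve $\ddot\psi+(1+\gamma Z^2)\psi=0$ and be asymptotic to $\cos(t+\phi)$ as $t\to-\infty$. Define the Melnikov integral
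\[
\mathcal M(\phi)=-\gamma\int_{\R}Z\dot Z\,\psi_\phi^2\,dt.
\]
As $\gamma\to0$, integration by parts gives
\[
\frac{\mathcal M(\phi)}\gamma\to-\sin2\phi\int_\R\sech^2t\,\cos2t\,dt=-\frac{2\pi}{\sinh\pi}\sin2\phi.
\]
Fix $\gamma\in(0,1/100]$ for which $\mathcal M$ takes both signs.

\subsection{Orbits near the saddle}

An \emph{orbit} is a run of \eqref{eq:alg} without noise, started at a large index with $H\le1$. By \eqref{eq:energy}, its energy is nonincreasing. Put
\[
\omega=z^2+p^2,\qquad I=\frac{p^2}2-\frac{z^2}2+\frac{z^4}4,\qquad
Y=\begin{pmatrix}y^T\\q^T\end{pmatrix},\qquad \Gamma=YY^T.
\]
Expanding one step gives $|\omega_k-\omega_{k-1}|\le C\alpha_k\omega_{k-1}$ and
\begin{align}
z_kp_k-z_{k-1}p_{k-1}&\ge\tfrac12\alpha_k\omega_{k-1}\ge\alpha_k|z_{k-1}p_{k-1}|\qquad\text{if }|z_{k-1}|\le\tfrac12,\label{eq:zp}\\
I_k-I_{k-1}&=-\gamma\alpha_kz_{k-1}p_{k-1}\|y_{k-1}\|^2+O(\alpha_k\mu_k\omega_{k-1}),\label{eq:I}\\
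Y_k&=\big(A_k+O(\alpha_k\omega_{k-1})\big)Y_{k-1},\label{eq:Y}
\end{align}
where
\[
A_k=\begin{pmatrix}1-\alpha_k^2&\alpha_k\beta_k\\-\alpha_k&\beta_k\end{pmatrix},\qquad
\beta_k=(1-\alpha_k\mu_k)(1-\nu\alpha_k^2).
\]
Let $\Phi_{j,i}=A_j\cdots A_{i+1}$. For a small $\delta>0$, to be fixed in Lemma \ref{lm:steer}, call $\{|z|\le\delta\}$ the \emph{strip}. An orbit is \emph{parked} if it eventually stays in the strip.

\begin{lemma}\label{lm:orbits}
Orbits have the following properties.
\begin{itemize}
\item[(a)] If $|z_k|\le\delta$ and $z_kp_k>0$, then $z$ keeps its sign and $|z|$ increases strictly until the orbit leaves the strip, which it does. The condition $z_kp_k>0$ holds whenever $|z_k|>|z_{k-1}|$.
\item[(b)] If the orbit is in the strip on $[i,j]$, then for $i\le k\le j$,
\[
z_kp_k\le Ce^{-(t_j-t_k)/2},\qquad \omega_k\le C\big(e^{-(t_k-t_i)}+e^{-(t_j-t_k)/2}\big).
\]
If also $H_i\le\delta^2$, then $\sum_{i<k\le j}\alpha_k\omega_{k-1}\le C\delta^2$.
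\item[(c)] As $i\to\infty$, uniformly in $j\ge i$, the matrix $(\beta_{i+1}\cdots\beta_j)^{-1/2}\Phi_{j,i}$ is within $o(1)$ of a rotation. If $S=\sum_{i<k\le j}\alpha_k\omega_{k-1}\le C$, then $Y_j=\Phi_{j,i}(\mathrm{Id}+O(S))Y_i$.
\item[(d)] A parked orbit has $\omega_k=O(e^{-t_k})$ and $\Gamma_k\to0$. The ratio $\tr\Gamma_k/\mu_k$ tends to $0$ if $\kappa<1$, and to $\infty$ if $\kappa>1$ and $Y\ne0$ initially.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $z$ and $p$ have the same sign, the force on $z$ has that sign too. The orbit leaves because $zp$ grows exponentially by \eqref{eq:zp}. The last claim follows from $z_{k-1}=z_k-\alpha_kp_k$.

(b) Iterating \eqref{eq:zp} gives $-Ce^{-(t_k-t_i)}\le z_kp_k\le Ce^{-(t_j-t_k)/2}$. Sum \eqref{eq:zp} over one unit of time after $k$, during which $\omega$ changes by a bounded factor. This bounds $\omega_k$ when $t_j-t_k\ge2$, and otherwise the bound is trivial. If $H\le\delta^2$, then $|p|\le2\delta$, and we sum \eqref{eq:zp} over $(i,j]$.

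(c) The matrix $A_k$ multiplies the quadratic form
\[
\frac{\det(A_ka,a)}{\alpha_k}=a_1^2+\frac{1-\alpha_k^2-\beta_k}{\alpha_k}a_1a_2+\beta_ka_2^2
\]
by $\det A_k=\beta_k$. These forms converge to $\|a\|^2$. Their coefficients are polynomials in the monotone sequences $\alpha_k,\mu_k$, so they have bounded variation. This proves the first claim. In particular $\Phi_{k,i}$ has bounded condition number. The second claim follows by applying \eqref{eq:Y} to $\Phi_{k,i}^{-1}Y_k$.

(d) Use (b) and (c), together with $\log\beta_k=-(1+o(1))\alpha_k\mu_k$ and $\log(\mu_{k-1}/\mu_k)=(\kappa+o(1))\alpha_k\mu_k$.
\end{proof}

In a continuous family of orbits, call a parameter \emph{exposed} if its orbit is parked and, for every $k_0$, there are arbitrarily close parameters whose orbits are outside the strip at some $k\ge k_0$. The next lemma sends an orbit around the loop at a prescribed time and parks it again.

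\begin{lemma}\label{lm:steer}
There are $\delta,E_1,\Theta,c_1>0$ such that the following holds for large $m$. Let $\mu_m^{-1/2}\le t_n-t_m\le2\mu_m^{-1/2}$, let $E\in[\mu_m/\delta,E_1]$, and let $e\in\R^2$ be a unit vector. Consider a continuous family of orbits, indexed by $s\in[0,1]$, with
\begin{equation}\label{eq:ready}
H_m\le\delta^2,\qquad |z_m|<\delta^2,\qquad \|\Gamma_m-Eee^T\|\le\delta E.
\end{equation}
Suppose $\max_{m\le k\le n}|z_k|$ is less than $\delta^2$ for $s=0$ and at least $\delta$ for $s=1$. Then some $s\in(0,1)$ is exposed, and its orbit satisfies
\begin{equation}\label{eq:exc}
\sum_{0<t_k-t_n\le\Theta}\alpha_k\|\nabla f(x_k)\|^2\ge c_1.
\end{equation}
\end{lemma}

\begin{proof}
We choose $\delta$ small, then $E_1$ small, then $m$ large. Implied constants do not depend on $\delta$.

\textit{Departure.} Stop the family at the first $s$ where the maximum equals $\delta$. By Lemma \ref{lm:orbits}(a), the maximum is $|z_n|$ whenever it is at least $\delta^2$. By the symmetry $z\mapsto-z$, we may pass to an interval of parameters on which $p_n>0$ and $z_n$ has range $[\delta^2,\delta]$.

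By Lemma \ref{lm:orbits}(b), $\omega_k=o(\mu_m)$ halfway between $t_m$ and $t_n$. Also $\beta_{m+1}\cdots\beta_n\to1$. Hence \eqref{eq:I} and Lemma \ref{lm:orbits}(b), (c) give
\[
I_n=O(\delta E),\qquad \Gamma_n=Ee'e'^T+O(\delta E),
\]
where the unit vector $e'=(\cos\phi_0,-\sin\phi_0)^T$ does not depend on $s$.

\textit{The loop.} Define $\tau>0$ by $Z(-\tau)=z_n$. As $s$ varies, $\tau$ sweeps from $\log(1/\delta)+O(1)$ to $2\log(1/\delta)+O(1)$, an interval longer than $2\pi$. Put $\Theta=4\log(1/\delta)$, and let $n'$ be the first index with $t_{n'}-t_n\ge\Theta$.

On this fixed time interval, Gronwall's inequality shows that $(z_k,p_k)$ is uniformly as close as we wish to $(Z,\dot Z)(t_k-t_n-\tau)$. This gives \eqref{eq:exc}, as well as $0<z_{n'}<\delta$ and $p_{n'}<0$. Since $\int Z^2<\infty$, the equation for $\psi$ has uniformly bounded propagators. So \eqref{eq:Y} gives
\[
\|y_k\|^2/E=\psi_{\phi_0+\tau}(t_k-t_n-\tau)^2+O(\delta).
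\]
Summing \eqref{eq:I} and using $\mu_m\le\delta E$, we find
\[
I_{n'}=E\big(\mathcal M(\phi_0+\tau)+O(\delta)\big).
\]
Thus one orbit has $I_{n'}\ge2c_2E$ and another has $I_{n'}\le-2c_2E$, with $c_2>0$ independent of $\delta$.

\textit{Return.} While an orbit remains in the strip after $n'$, we have $\Gamma=O(E)$, and $I$ changes by $O(\delta^2E)$. This follows from \eqref{eq:I} and Lemma \ref{lm:orbits}(b), (c). Hence the two orbits keep $I\ge c_2E$ and $I\le-c_2E$, respectively. By Lemma \ref{lm:orbits}(d), both must leave the strip.

For the first, $I>0$ gives $|z|\le2|p|$, so $p$ cannot change sign in one step. It leaves with $z<0$. For the second, $I<0$ gives $|p|<|z|$, so $z$ cannot change sign. It leaves with $z>0$.

By Lemma \ref{lm:orbits}(a), the parameters whose first exit after $n'$ is on a given side form an open set. The two sets are disjoint and nonempty. A boundary point of one of them, lying between the two parameters above, belongs to neither. Its orbit is parked, and the exit times of nearby orbits tend to infinity. It is therefore exposed.
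\end{proof}

A small centered noise term is enough to start this trip.

\begin{lemma}\label{lm:kick}
Let $m$ be large, put $E=\mu_m/\delta$, and let $n$ be the first index with $t_n-t_m\ge\mu_m^{-1/2}$. Suppose that step $m$, with zero noise in the $z$ coordinate, gives
\[
\omega_m\le e^{-1/(2\mu_m)}
\]
and a matrix $\Gamma_m$ as in \eqref{eq:ready}. Then there is a centered two-point law for the $z$ coordinate of $\xi_m$, bounded by $\mu_m^3/\alpha_m$, for which both resulting orbits are parked and satisfy \eqref{eq:exc}.
\end{lemma}

\begin{proof}
For each sign, consider the family with noise $\pm s\mu_m^3/\alpha_m$, $s\in[0,1]$. It satisfies \eqref{eq:ready}. For $s=0$, we have $\omega_k\le\exp(-1/(2\mu_m)+C\mu_m^{-1/2})$ up to time $n$. For $s=1$, \eqref{eq:zp} gives $zp\ge\mu_m^6/C$ after one unit of time. By Lemma \ref{lm:orbits}(b), this orbit leaves the strip by time $n$. Lemma \ref{lm:steer} now supplies one positive and one negative noise value. Weight them so that the mean is zero.
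\end{proof}

\subsection{Necessity of the conditions}

Rare large noise terms are a known source of counterexamples; see \cite{Jin}. Noise orthogonal to the current motion appears in the lower bounds of \cite{DrS}. We use both devices to supply the energy required by Lemma \ref{lm:steer}.

\begin{theorem}\label{th:div}
Let $f$ be given by \eqref{eq:ex}, and let $\nu\in\{0,1\}$. In each of the following cases there are initial data and noise satisfying \eqref{eq:noise} with $V=0$ for which the stated conclusion holds.
\begin{itemize}
\item[(a)] If $\kappa<1$ and $\alpha_k/\mu_k^2\not\to0$, then $\limsup\EX\|\nabla f(x_k)\|^2>0$, and $\limsup\|\nabla f(x_k)\|>0$ almost surely. The noise and the iterates are uniformly bounded.
\item[(b)] If $\kappa<1$ and $\sum\alpha_k^2/\mu_k=\infty$, then $\limsup\|\nabla f(x_k)\|>0$ almost surely.
\item[(c)] If $\kappa>1$, then with probability at least $1/4$ the iterates eventually follow a fixed orbit along which $\nabla f(x_k)\not\to0$. The noise is bounded and vanishes except at two steps.
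\item[(d)] If $\sum\alpha_k^2=\infty$, then $\limsup\EX\|\nabla f(x_k)\|^2>0$.
\end{itemize}
\end{theorem}

\begin{proof}
The noise is zero unless specified, and each $\xi_k$ takes finitely many values. If $\kappa<1$, then $t_m\ge1/\mu_m$ for large $m$.

(a) Start at rest at the saddle. Suppose the noise has been defined up to some time and all the finitely many outcomes are parked. There are $c_3>0$ and arbitrarily large $m$ with $\alpha_m\ge c_3\mu_m^2$. Take such an $m$, and consider the steps $k<m$ with $t_m-t_k\le h_0/\mu_m$, where $h_0>0$ is a small constant.

By Lemma \ref{lm:orbits}(c), the vectors $a_k=\Phi_{m,k}(\alpha_k,1)^T$ have length comparable to one. Over bounded time intervals their directions turn at unit speed, up to $o(1)$. Let $\mathcal I$ be the set of these steps at which $a_k$ is within angle $\delta/10$ of $(1,0)^T$. It occupies a fixed positive fraction of the time. Since $\alpha_k\ge\alpha_m$,
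\[
\sum_{k\in\mathcal I}\alpha_k^2\|a_k\|^2\ge\frac{\alpha_m}{C\mu_m}\ge\frac{c_3\mu_m}C.
\]
So there is $\sigma_m\le C$ with $\sigma_m^2\sum_{\mathcal I}\alpha_k^2\|a_k\|^2=\mu_m/\delta$.

For $k\in\mathcal I$, take $\xi_k=\pm\sigma_m(0,\mathbf n_k)$ with a fair sign, where the unit vector $\mathbf n_k\in\R^3$ is orthogonal to $y_{k-1}$ and $q_{k-1}$. Whatever the sign, this adds exactly $\sigma_m^2\alpha_k^2(\alpha_k,1)^T(\alpha_k,1)$ to $\Gamma_k$.

Induction over these steps gives $\Gamma_k=O(\mu_m)$ and
\[
\omega_k\le C\exp(-t_m+Ch_0/\mu_m)\le e^{-1/(2\mu_m)},
\]
provided $h_0$ is small and $m$ is large. Here we used Lemma \ref{lm:orbits}(d) at the start of the interval and $\omega_k\le(1+C\alpha_k)\omega_{k-1}$ afterwards. By Lemma \ref{lm:orbits}(c), (d),
\[
\Gamma_m=\sigma_m^2\sum_{k\in\mathcal I}\alpha_k^2a_ka_k^T+o(\mu_m).
\]
Lemma \ref{lm:kick} therefore applies to every outcome. All outcomes are parked again, and all satisfy \eqref{eq:exc} on the same deterministic interval. Repeating this construction, each time after the previous interval has ended, proves both claims.

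(b) Start at rest at the saddle. Whenever the orbit is parked, wait until any previous interval in \eqref{eq:exc} has ended. Wait further until its continuation satisfies $\omega_m\le e^{-1/(2\mu_m)}$ and $\tr\Gamma_m\le\mu_m/2$ at all later steps. This is possible by Lemma \ref{lm:orbits}(d).

From then on, at each large step $m$, intervene with probability $\alpha_m^2/\mu_m$. An intervention gives $\xi_m$ the $y$ component $\pm\alpha_m^{-1}\sqrt{\mu_m/\delta}\,\mathbf n_m$ with a fair sign. Then $\Gamma_m$ satisfies \eqref{eq:ready} with $e=(0,1)^T$ and $E=\mu_m/\delta$, and we take the $z$ component from Lemma \ref{lm:kick}. After an intervention, return to waiting.

The noise is centered, with conditional variance at most $(\mu_m/\delta+\mu_m^6)/\mu_m\le C$. Since $\sum\alpha_m^2/\mu_m=\infty$, there are almost surely infinitely many interventions. Each is followed by \eqref{eq:exc}.

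(c) At a large index, start the family $z=0$, $p=s\in[-\delta,\delta]$, $y=(\delta,0,0)$, $q=0$. These orbits have $H\le\delta^2$, and $\Gamma$ always has rank one. The parameter $s=0$ is exposed.

We claim that arbitrarily near any exposed parameter $s^*$ there is another exposed parameter satisfying \eqref{eq:exc} at an arbitrarily late time. Let the orbit of $s^*$ have $|z_k|<\delta^2$ for $k\ge k_0$. Choose a nearby $s'$ whose orbit first leaves the strip after $k_0$ at time $n$. Then $n\to\infty$ as $s'\to s^*$. Moving from $s^*$ toward $s'$, stop at the first parameter with $\max_{[k_0,n]}|z_k|=\delta$. Choose $m$ as in Lemma \ref{lm:steer}.

By Lemma \ref{lm:orbits}(b), uniformly on this parameter interval, $\omega_m\to0$ and
\[
\sum_{k_1<k\le m}\alpha_k\omega_{k-1}\le Ce^{-(t_{k_1}-t_{k_0})}+o(1)
\]
for each fixed $k_1\ge k_0$. Take $k_1$ large and then $s'$ close to $s^*$. Continuity at time $k_1$ and Lemma \ref{lm:orbits}(c) give \eqref{eq:ready} with $Eee^T=\Gamma_m(s^*)$. By Lemma \ref{lm:orbits}(d), $E\to0$ and $E/\mu_m\to\infty$. Lemma \ref{lm:steer} proves the claim.

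Each instance of \eqref{eq:exc} persists, with $c_1/2$ in place of $c_1$, on a small closed neighborhood of its parameter. Nested neighborhoods give one orbit with infinitely many such instances. To reach its initial state from rest at the saddle, use two steps. The first sets the position and the second sets the velocity. Give each of these two noise values a fair random sign.

(d) Work in the invariant plane $y=q=0$, starting at rest at $z=1$. If any orbit arising below has $\nabla f(x_k)\not\to0$, we are done, since it can be reached in two steps as in (c). So we may assume that each of them has $z_k\to-1$, $0$ or $1$. Comparison with the conservative equation then gives $p_k\to0$.

Take such an orbit with $\omega\ne0$, and a large $m$. We claim that two values of the kick $\Delta=\alpha_m\xi_m\in[-1,1]$ at step $m$ lead to $|z_k|\to0$ and $|z_k|\to1$, respectively.

If the orbit tends to $0$, use $\Delta=0$ and the kick that makes $p_m=0$. By \eqref{eq:zp} and Lemma \ref{lm:orbits}(a), $z_{m-1}\ne0$, so the second kick gives $H_m<0$.

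Otherwise the orbit tends to $1$, say, and $\Delta=0$ gives one of the two limits. Consider two relatively open subsets of $[-1,0]$:
\begin{itemize}
\item the kicks after which $z$ becomes negative;
\item the kicks after which $H$ becomes negative while $z$ has stayed positive.
\end{itemize}
They contain $-1$ and $0$, respectively. They are disjoint, because $H<0$ implies $|p|<|z|$ and so fixes the sign of $z$. Take a kick in neither set. Its orbit has $z>0$ forever, since a first zero would be followed by a negative value. Hence $H\ge0$ forever, and the limit is $0$. This proves the claim.

Now suppose the noise is defined up to some time. Choose a late block of steps with $\sum\alpha_m^2\ge1$. There are finitely many pairs consisting of an outcome and a step in the block. So for one sufficiently large $n$, the intermediate value theorem gives every pair a kick $\Delta$ leading to $|z_n|=1/2$.

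At each step $m$ of the block, if no kick has yet occurred in it, apply $\Delta$ and $-\Delta$ with probability $\alpha_m^2/2$ each. This noise is centered, has conditional variance at most $1$, and preserves $\omega\ne0$. We get
\[
\PR\big(\|\nabla f(x_n)\|=3/8\big)\ge(1-e^{-1})/2.
\]
Repeat the construction after time $n$.
\end{proof}

Theorems \ref{th:conv} and \ref{th:div} together give the characterization.

\begin{corollary}
Assume \eqref{eq:van} and \eqref{eq:reg} with $\kappa\ne1$, and fix either mSGD or NaSGD. Consider all dimensions, all initial data, all noise satisfying \eqref{eq:noise}, and all $f$ satisfying \eqref{eq:f}. Then $\EX\|\nabla f(x_n)\|^2\to0$ always holds if and only if \eqref{eq:L2} holds. Likewise, $\nabla f(x_n)\to0$ always holds almost surely if and only if \eqref{eq:as} holds.
\end{corollary}

\begin{remark}
Let $\alpha_k=\alpha_1k^{-a}$ and $\mu_k=\mu_1k^{-b}$. Condition \eqref{eq:van} reads $0<b<a$ and $a+b\le1$. We have $\kappa=0$ if $a+b<1$, and $\kappa=b/(\alpha_1\mu_1)$ if $a+b=1$. For $\kappa<1$, the exact ranges are as follows.
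\begin{center}
\upshape
\begin{tabular}{lll}
\hline
Noise&Convergence of $\nabla f(x_n)$&Range\\\hline
\eqref{eq:noise}&in $L^2$&$a>\max\{1/2,\,2b\}$\\
\eqref{eq:noise}&almost sure&$a>(1+b)/2$\\
locally bounded&almost sure, on bounded trajectories&$a>2b$\\\hline
\end{tabular}
\end{center}
For example, $(a,b)=(0.6,0.35)$ satisfies the vanishing damping hypotheses of \cite{XY} and $\sum\alpha_k^2<\infty$, but the lower limit in \cite{XY} need not be a limit. For $(a,b)=(0.6,0.25)$, convergence always holds in $L^2$ but need not hold almost surely. On the line $a+b=1$, which corresponds to Nesterov's damping, all three ranges become $a>2/3$.
\end{remark}

\section{Conclusion}\label{sec:end}

We found necessary and sufficient schedule conditions for the last-iterate stationarity of mSGD and NaSGD with vanishing damping on coercive tame functions, both in $L^2$ and almost surely. The step size has to be small compared with the square of the damping, and the damping has to exceed $1/t$. The boundary case $\kappa=1$ is not settled here. The noise in our counterexamples depends on time and on the past, as \eqref{eq:noise} permits. We do not know whether independent, non-degenerate noise allows a larger range of schedules.

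\end{document}
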